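\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def\la{\langle}
\def\ra{\rangle}
\def\IR{\mathbb{R}}
\def\IC{\mathbb{C}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\cC{{\cal C}}
\def\cK{{\cal K}}
\def\cU{{\cal U}}
\def\eps{\varepsilon}
\def\ph{\varphi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Statistical efficiency of fitting singular curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information in the Kanatani-Cramer-Rao (KCR) bound can diverge when
the true curve has a node, a cusp or another singular point. We find what
replaces that bound as the sample size $n$ grows. We assume that the
equation is a polynomial depending affinely on the parameters, that the
noise is isotropic Gaussian with known level $\sigma$, and that the true
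points identify the parameters and fill a piece of every component. For
such curves and hypersurfaces, and every $\sigma$, the local asymptotic
minimax variance lies between the values at $\sigma/2$ and $2\sigma$ of one
explicit expression, up to factors depending only on the degree and the
dimension. Two linear least squares steps achieve the upper bound. For
plane curves with arbitrary singular points, sampled near them with a
positive analytic density, we evaluate the expression as $\sigma\to0$. In
suitable linear coordinates the optimal standard errors have exact order
$\sigma^{1+e}/\sqrt n$, possibly divided by $\sqrt{\log(1/\sigma)}$, with
rational exponents $e\geq0$ computed from Puiseux expansions. On the scale
$\sigma/\sqrt n$ the KCR bound stays exact, once it is restricted to the
directions of finite information.
\end{abstract}

\section{Introduction}
\label{secI}

An algebraic curve is usually recovered from measured points by estimating
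the coefficients of its equation $P(\x;\Theta)=0$. We take
\begin{equation}
   P(\x;\Theta)=P_0(\x)+\theta_1P_1(\x)+\cdots+\theta_kP_k(\x),
   \qquad \x\in\IR^D,
   \label{family}
\end{equation}
where the $P_j$ are real polynomials of degree at most $d$. Plane curves
have $D=2$, but Sections~\ref{secLB} and~\ref{secSE} cover every
$D\geq2$. We write $\bar\Theta$ for the true parameter,
$P=P(\cdot\,;\bar\Theta)$, and $\Gamma=\{P=0\}\subset\IR^D$. An increment
$\theta\in\IR^k$ of the parameter adds to $P$ the polynomial
$Q_\theta=\la\nabla_\Theta P,\theta\ra$.

We work in the Cartesian functional model. The observations are
$\x_i=\bar\x_i+\sigma Z_i$, $1\leq i\leq n$, where the true points
$\bar\x_i$ are fixed unknown points of the true curve and the $Z_i$ are
independent standard normal vectors. The level $\sigma$ is known. The unit
of length is chosen so that $\sigma\leq1$ and the true points lie in the
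open unit ball. Their empirical distribution $\mu_n$ will be close to a
probability measure $\mu$ on $\Gamma$, which has compact support in that
ball and is unknown to the algorithm.

For fixed $n$ and $\sigma\to0$, the covariance of an estimate is bounded
below by $\sigma^2n^{-1}M_0^{-1}$, where
\begin{equation}
   M_0=\int\frac{\nabla_\Theta P\,(\nabla_\Theta P)^T}
   {\|\nabla_\x P\|^2}\,d\mu
   \label{M0}
\end{equation}
is computed with $\mu=\mu_n$. This is the KCR bound. It is due to Kanatani
\cite{Ka98} in the unbiased case. Chernov and Lesort \cite{CL04} proved it
for all smooth estimates that are exact on exact data, and determined
which weighted algebraic fits attain it.

This theory needs $\nabla_\x P\neq0$. Yet the projection of a space curve
may have nodes, the outline of a smooth surface may have cusps, and two
crossing tracks form a singular conic. Consider the family $xy=\theta$,
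with $n$ true points spread evenly over the cross $xy=0$ and missing its
center. The KCR bound for the standard error of $\theta$ is of order
$\sigma/n$, and in the limit the integral (\ref{M0}) is infinite. So the
bound does not tell how accurately a large sample separates a crossing
from a near miss. The efficiency theorem of \cite{CL04} does not help
either, since the weight $1/\|\nabla_\x P\|^2$ is unbounded.

For large samples the following is known. The classical fits have a bias
that does not decrease with $n$, see \cite{AC09}. Adjusted least squares
removes it \cite{KMV04,UM16}, and Gonz\'alez-Sanz, Mordant, Samperio and
Sen \cite{GMSS25} obtain the rate $n^{-1/2}$ for the coefficients of
algebraic sets, singular ones included. These works do not determine the
best dependence on $\sigma$. Bickel and Ritov \cite{BR87} found the
efficiency bound for straight lines. For other curves, semiparametric
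theory \cite{AK97} describes it implicitly, by a projection in a function
space; its bearing on geometric fitting is discussed in \cite{Ka05}. We
know of no explicit evaluation for general algebraic curves, and of no
efficiency result at a singular point.

Throughout the paper we make the following assumption.
\medskip

\noindent{\bf Sampling assumption}.
(i) The set $\{\nabla_\x P=0\}$ has $\mu$-measure zero.
(ii) Every irreducible complex factor of $P$ vanishes on some nonempty
relatively open subset of $\Gamma$ which lies in $\supp\mu$ and on which
$\nabla_\x P\neq0$.
(iii) No $Q_\theta$ with $\theta\neq0$ vanishes on $\supp\mu$.
\medskip

Condition (ii) excludes repeated factors and unobserved components. The
singular points may be of any kind and may belong to $\supp\mu$.

We show that (\ref{M0}) needs two corrections. The higher derivatives of
$P$ must be added to the denominator, and both $\nabla_\Theta P$ and the
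denominator must be averaged over the true points that could have produced
an observation. This gives a matrix $M_s$ depending on a length $s$. As
$n\to\infty$, no algorithm does better than
$c\,\sigma^2n^{-1}M_{\sigma/2}^{-1}$ in the local minimax sense
(Section~\ref{secLB}), and a noniterative fit achieves
$C\sigma^2n^{-1}M_{2\sigma}^{-1}$ (Section~\ref{secSE}). The constants
depend only on $d$ and $D$, so the result is uniform as a smooth curve
degenerates to a singular one.

We then find the order of $M_s$ for every singular plane curve sampled
with a bounded density that is positive and analytic along the branches at
its singular points (Section~\ref{secSP}). Some parameters turn out to be
estimable more accurately than $\sigma/\sqrt n$. The parameter that opens
a node has optimal standard error of order $\sigma^{3/2}/\sqrt n$. The two
that unfold a cusp have $\sigma^{5/3}/\sqrt n$ and
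$\sigma/\sqrt{n\log(1/\sigma)}$ (Section~\ref{secNC}).

Our lower bounds let $n\to\infty$ first. The fit reaches these orders
already when $n$ exceeds a fixed power of $1/\sigma$, provided $\mu_n$
approaches $\mu$ at a polynomial rate. Sharp constants are obtained only
on the scale $\sigma/\sqrt n$, as $\sigma\to0$.

\section{Lower bound at a finite noise level}
\label{secLB}

Let $\cU_n(\eps)$ consist of all $(\Theta;\bar\x_1,\ldots,\bar\x_n)$ with
points in the unit ball such that $P(\bar\x_i;\Theta)=0$,
$\|\Theta-\bar\Theta\|<\eps$ and $\dist(\mu_n,\mu)<\eps$. Here $\dist$ is
the Kantorovich distance, dual to the Lipschitz norm. For $\ell\in\IR^k$
the {\em local asymptotic minimax variance} is
\begin{equation}
  V_\sigma(\ell)=\lim_{\eps\to0}\,\lim_{T\to\infty}\,\liminf_{n\to\infty}\,
  \inf_{\hat\Theta}\,\sup_{\cU_n(\eps)}
  E\min\Bigl\{T,\ \frac n{\sigma^2}\la\ell,\hat\Theta-\Theta\ra^2\Bigr\}.
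  \label{V}
\end{equation}
The infimum is over all estimates. The truncation at $T$ is there because
good fits often have no moments \cite{AC09}. We call
$\sigma\sqrt{V_\sigma(\ell)/n}$ the {\em optimal standard error} of
$\la\ell,\Theta\ra$.

For a symmetric matrix $M$ we write $M[\theta]=\theta^TM\theta$. The form
$M_0[\theta]=\int Q_\theta^2\|\nabla_\x P\|^{-2}d\mu$ is finite on a linear
subspace $E_0\subset\IR^k$. The KCR bound restricted to $E_0$ is
$$
   V_0(\ell)=\max_{\theta\in E_0}\bigl\{2\la\ell,\theta\ra-M_0[\theta]\bigr\}.
$$
It equals $\ell^TM_0^{-1}\ell$ if $E_0=\IR^k$, and it vanishes exactly when
$\ell\perp E_0$.

Our substitute for the squared gradient is
\begin{equation}
   W_s(\x)=\sum_{|\alpha|\geq1}\frac{s^{2|\alpha|-2}}{\alpha!}
   \bigl(\partial^\alpha P(\x)\bigr)^2
   =\|\nabla_\x P\|^2+\frac{s^2}2\|\nabla^2_\x P\|^2+\cdots,
   \label{W}
\end{equation}
which is positive everywhere. It is a version of H\"ormander's function
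$\tilde P$ \cite{Ho83}. Taubin \cite{Ta94} used higher derivatives in a
related way to approximate distances to singular curves. The number
$s^2W_s(\x)$ is a squared norm of the polynomial $P(\x+s\,\cdot)$ modulo
constants, and translations act on that finite-dimensional space
polynomially. Hence
\begin{equation}
   W_s(\x+\z)\leq C(1+\|\z\|/s)^{2d}\,W_s(\x),\qquad
   W_s\leq W_t\leq(t/s)^{2d}\,W_s\quad(s\leq t).
   \label{temp}
\end{equation}

Let $\ph_s$ be the density of ${\cal N}(0,s^2I)$. We put
\begin{equation}
   a_s=(\nabla_\Theta P\,\mu)*\ph_s,\qquad b_s=(W_s\,\mu)*\ph_s,\qquad
   M_s=\int_{\IR^D}\frac{a_sa_s^T}{b_s}\,d\x .
   \label{Ms}
\end{equation}
If $\xi$ has law $\mu$ and $\x=\xi+sZ$, this reads
$$
   M_s=E\left[\frac{E(\nabla_\Theta P(\xi)\,|\,\x)\;
   E(\nabla_\Theta P(\xi)\,|\,\x)^T}{E(W_s(\xi)\,|\,\x)}\right].
$$
By the Cauchy-Schwarz inequality,
\begin{equation}
   M_s[\theta]=\sup_g
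   \frac{\bigl(\int Q_\theta\,(g*\ph_s)\,d\mu\bigr)^2}{\int g^2b_s\,d\x}
   \ \leq\ \int\frac{Q_\theta^2}{W_s}\,d\mu .
   \label{Mvar}
\end{equation}
The supremum is attained at $g=\la a_s,\theta\ra/b_s$, which is bounded by
the maximum of $|Q_\theta|/W_s$ on $\supp\mu$. Condition (iii) makes $M_s$
positive definite. The choice $g=Q_\theta$ shows that its smallest
eigenvalue stays away from zero as $s\to0$.
\medskip

\noindent{\bf Theorem 1 (Lower bound)}. {\em There is $c=c(d,D)>0$ such
that, under the sampling assumption, for all $\sigma\in(0,1]$ and
$\ell\in\IR^k$,}
$$
   V_\sigma(\ell)\geq c\,\ell^TM_{\sigma/2}^{-1}\ell
   \qquad\mbox{\em and}\qquad V_\sigma(\ell)\geq V_0(\ell).
$$

The proof uses entire functions. For an entire $F$ on $\IC^D$ and
$\xi\in\IR^D$, set
\begin{equation}
   \|F\|_{s,\xi}^2=\sum_\alpha\frac{s^{2|\alpha|}}{\alpha!}
   |\partial^\alpha F(\xi)|^2
   =\frac1{(\pi s^2)^D}\int_{\IC^D}|F(\xi+\z)|^2e^{-\|\z\|^2/s^2}d\z .
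   \label{Fock}
\end{equation}
Our first lemma is the classical isometry of Bargmann \cite{Ba61}, that is,
Parseval's identity for Hermite polynomials.
\medskip

\noindent{\bf Lemma 1}. {\em The map $\psi\mapsto F=\psi*\ph_s$ is an
isometry of $L^2({\cal N}(\xi,s^2I))$ onto the space of entire functions
with finite norm (\ref{Fock}). Moreover,
$|F(\xi+\z)|\leq\|F\|_{s,\xi}\,e^{\|\z\|^2/2s^2}$.}
\medskip

The function $\psi$ recovered from $F$ does not depend on $\xi$, by the
uniqueness theorem for the Laplace transform.
\medskip

\noindent{\bf Lemma 2}. {\em There are $c,C>0$, depending only on $d$ and
$D$, such that for every $\xi\in\Gamma$ and every entire function $w$,}
$$
   c\,\sigma^2W_\sigma(\xi)\,\|w\|^2_{\sigma/2,\xi}\ \leq\
   \|Pw\|^2_{\sigma,\xi}\ \leq\
   C\sigma^2W_\sigma(\xi)\,\|w\|^2_{2\sigma,\xi}.
$$

We defer its proof to the Appendix.
\medskip

{\em Proof of Theorem 1}. Fix $\eps>0$ and $\theta\neq0$, and write
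$Q=Q_\theta$. Let $\mu'$ be $\mu$ conditioned on
$\{\|\nabla_\x P\|>\delta\}$. For small $\delta$ it satisfies the sampling
assumption and $\dist(\mu',\mu)<\eps/2$. Primes will mark the objects built
from $\mu'$.

By the implicit function theorem, each $\xi\in\supp\mu'$ can be moved along
its normal to a point $\xi(t)$ of $\{P+tQ=0\}$, smoothly in $t$ and
uniformly in $\xi$. The initial velocity is
$v=-Q\,\nabla_\x P/\|\nabla_\x P\|^2$. Take a bounded function $h$ with
$\int h\,d\mu'=0$, draw $\xi$ from $(1+th)\mu'$, and observe
$\x=\xi(t)+\sigma Z$. The law of $(\xi,\x)$ is differentiable in quadratic
mean at $t=0$. Therefore so is the law of $\x$
\cite[Section 25.5]{vdV98}, with score $s_Q+s_h$, where
$$
   s_Q=\sigma^{-2}E\bigl(\la v(\xi),\x-\xi\ra\,|\,\x\bigr),\qquad
   s_h=E\bigl(h(\xi)\,|\,\x\bigr).
$$
This score is nonzero. Indeed, some polynomial in $\x$ is an unbiased
estimate of $(PQ)(\xi(t))$, and its mean has derivative
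$-\int Q^2d\mu'\neq0$.

Let $\psi$ be the component of $s_Q$ orthogonal to all the $s_h$ in
$L^2(\mu'*\ph_\sigma)$. The infimum over $h$ of the Fisher information is
$\|\psi\|^2$. Draw $n$ points independently, with $t={\cal O}(n^{-1/2})$.
The resulting configuration belongs to $\cU_n(\eps)$ with probability
tending to one. Since the loss is bounded, the supremum in (\ref{V}) is at
least the average risk minus $o(1)$. By the H\'ajek-Le Cam theorem
\cite[Theorem 8.11]{vdV98}, the local minimax risk of a submodel is
asymptotically at least that of its normal limit. So the expression in
(\ref{V}), before the limit in $\eps$, is at least
\begin{equation}
   \la\ell,\theta\ra^2/(\sigma^2\|\psi\|^2).
   \label{HL}
\end{equation}

It remains to bound $\|\psi\|$. By Lemma~1, $F=\psi*\ph_\sigma$ is entire.
We have $\int F\,d\mu'=E\psi=0$ and $\int Fh\,d\mu'=E(\psi s_h)=0$ for all
$h$ as above, so $F$ vanishes on $\supp\mu'$. An open piece of a smooth
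real hypersurface is a set of uniqueness in its complexification, and the
smooth part of an irreducible complex hypersurface is connected and dense.
By (ii), then, $F$ vanishes at all complex zeros of $P$. As $P$ has no
repeated factor, $F=Pw$ with $w$ entire. On $\Gamma$ we have
$\nabla F=w\nabla_\x P$, whence
\begin{equation}
   \|\psi\|^2=E(\psi s_Q)=\int\la v,\nabla F\ra\,d\mu'=-\int Qw\,d\mu'.
   \label{psi1}
\end{equation}
Lemma~1 also gives
\begin{equation}
   \|\psi\|^2=\int\|Pw\|^2_{\sigma,\xi}\,d\mu'(\xi).
   \label{psi2}
\end{equation}

Keeping only the terms $|\alpha|=1$ of (\ref{Fock}), we get
$\|\psi\|^2\geq\sigma^2\int w^2\|\nabla_\x P\|^2d\mu'$. With (\ref{psi1})
this yields $\sigma^2\|\psi\|^2\leq M_0'[\theta]$.

Next apply Lemmas 2 and~1 to (\ref{psi2}). They show that
$w=g*\ph_{\sigma/2}$ for a function $g$ with
$\|\psi\|^2\geq c\sigma^2\int g^2b'_{\sigma/2}\,d\x$. With (\ref{psi1}) and
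(\ref{Mvar}) this yields
$\sigma^2\|\psi\|^2\leq c^{-1}M'_{\sigma/2}[\theta]$.

As $\delta\to0$, we have $M_0'[\theta]\to M_0[\theta]$ by monotone
convergence and $M'_{\sigma/2}\to M_{\sigma/2}$ by dominated convergence.
Insert either bound into (\ref{HL}) and maximize over $\theta$.
\hfill$\Box$

\section{Statistical efficiency of a corrected algebraic fit}
\label{secSE}

The operators $x_j-\sigma^2\partial/\partial x_j$ commute, so they may be
substituted into a polynomial $R$ of degree at most $d$. If $g$ has bounded
derivatives of orders $0,\ldots,d$, integration by parts gives
\begin{equation}
   \bigl(R(\x-\sigma^2\nabla)\,g\bigr)*\ph_\sigma=R\cdot(g*\ph_\sigma).
   \label{Stein}
\end{equation}
Put $L_\Theta=P(\x-\sigma^2\nabla;\Theta)$. At the true parameter,
$(L_\Theta g)(\x_i)$ has mean zero for every weight $g$. It is the weighted
residual $g(\x_i)P(\x_i;\Theta)$ with a bias correction, in the spirit of
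\cite{St89,KMV04}.

We let the data choose the weight, by the regularized method of moments of
Carrasco and Florens \cite{CF00}. Let $H$ be the Sobolev space of order
$d+D$ on $\IR^D$. Its norm bounds the derivatives of order at most $d$
uniformly. Define $\psi_i(\Theta)\in H$ by
$\la\psi_i(\Theta),g\ra_H=(L_\Theta g)(\x_i)$, and let
$\Psi(\Theta)=n^{-1}\sum\psi_i(\Theta)$. The {\em corrected algebraic fit}
(CAF) has two steps.

\begin{itemize}
\item[1.] Find $\tilde\Theta$ minimizing $\|\Psi(\Theta)\|_H^2$, and form
$\hat S=(n\sigma^2)^{-1}\sum\psi_i(\tilde\Theta)\otimes\psi_i(\tilde\Theta)$.
\item[2.] With $\lambda=n^{-1/8}$, find $\hat\Theta$ minimizing
$\la\Psi(\Theta),(\hat S+\lambda)^{-1}\Psi(\Theta)\ra_H$.
\end{itemize}

Both steps are linear least squares problems, because $\Psi$ is affine in
$\Theta$; ties are broken by taking the least norm. The fit is told nothing
about $\mu$ or the singular points.

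The merit of a weight $g$ for the direction $\theta$ is measured by
$$
   \cK(g,\theta;\Theta,\nu)=2\int Q_\theta\,(g*\ph_\sigma)\,d\nu
   -\sigma^{-2}\int\bigl((L_\Theta g)^2*\ph_\sigma\bigr)\,d\nu .
$$

\noindent{\bf Lemma 3}. {\em There is $\eps_0>0$ such that, uniformly over
$\sigma\in(0,1]$ and $\cU_n(\eps_0)$, the CAF satisfies
$$
   \hat\Theta-\Theta=U+{\cal O}_P(\sigma n^{-5/8}),\qquad EU=0,\qquad
   \Cov U\leq\sigma^2n^{-1}J^{-1},
$$
where $J[\theta]=\sup_{g\in H}\{\cK(g,\theta;\Theta,\mu_n)-\lambda\|g\|_H^2\}$.}
\medskip

The Appendix contains the proof. Let $\bar V_\sigma(\ell)$ be defined like
(\ref{V}), with $\limsup$ in place of $\liminf$ and with the CAF in place
of the infimum. Clearly $V_\sigma\leq\bar V_\sigma$.
\medskip

\noindent{\bf Theorem 2 (Efficiency)}. {\em Under the sampling assumption,
for all $\sigma\in(0,1]$ and $\ell\in\IR^k$,
\begin{equation}
   c\,\ell^TM_{\sigma/2}^{-1}\ell\ \leq\ V_\sigma(\ell)\ \leq\
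   \bar V_\sigma(\ell)\ \leq\ C\,\ell^TM_{2\sigma}^{-1}\ell,
   \label{main}
\end{equation}
where $c,C>0$ depend only on $d$ and $D$. As $\sigma\to0$, both
$V_\sigma(\ell)$ and $\bar V_\sigma(\ell)$ tend to $V_0(\ell)$.}
\medskip

{\em Proof}. In view of Theorem~1, only upper bounds are needed. Suppose
that $g_\theta\in H$ is linear in $\theta$ and that
$\cK(g_\theta,\theta;\bar\Theta,\mu)\geq\Lambda[\theta]$ for a positive
definite matrix $\Lambda$. Since $\cK$ is continuous in $(\Theta,\nu)$ and
$\lambda\to0$, Lemma~3 gives $\bar V_\sigma(\ell)\leq\ell^T\Lambda^{-1}\ell$.
We use this twice.

First, let $f_\theta$ equal $\la a_{2\sigma},\theta\ra/b_{2\sigma}$ on the
ball $\|\x\|\leq\rho$ and zero outside. Put
$g=f_\theta*\ph_{\sqrt3\sigma}\in H$ and
$w=g*\ph_\sigma=f_\theta*\ph_{2\sigma}$. Then
$$
   \int Q_\theta\,w\,d\mu=\int f_\theta^2\,b_{2\sigma}\,d\x
   =:M^\rho[\theta],
$$
and $M^\rho\to M_{2\sigma}$ as $\rho\to\infty$. For $\xi\in\Gamma$,
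formula (\ref{Stein}) and Lemmas 1 and~2 give
$$
   \bigl((L_{\bar\Theta}g)^2*\ph_\sigma\bigr)(\xi)=\|Pw\|^2_{\sigma,\xi}
   \leq C\sigma^2W_{2\sigma}(\xi)\,(f_\theta^2*\ph_{2\sigma})(\xi).
$$
The $\mu$-integral of the right side is $C\sigma^2M^\rho[\theta]$. So the
weight $g_\theta=g/C$ satisfies
\begin{equation}
   \cK(g_\theta,\theta;\bar\Theta,\mu)\geq M^\rho[\theta]/C,
   \label{Krho}
\end{equation}
and (\ref{main}) follows.

Second, fix $\delta>0$ and let $g_\theta$ be
$Q_\theta/(\|\nabla_\x P\|^2+\delta)$ times a smooth cutoff equal to one on
the unit ball. Since $L_{\bar\Theta}g_\theta=Pg_\theta+{\cal O}(\sigma^2)$,
\begin{equation}
  \lim_{\sigma\to0}\cK(g_\theta,\theta;\bar\Theta,\mu)
  =\int\bigl(2Q_\theta g_\theta-g_\theta^2\|\nabla_\x P\|^2\bigr)d\mu
  \geq\int\frac{Q_\theta^2\,d\mu}{\|\nabla_\x P\|^2+\delta}
  =:\Lambda_\delta[\theta].
  \label{Kdelta}
\end{equation}
Hence $\limsup_{\sigma\to0}\bar V_\sigma(\ell)\leq
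\max_\theta\{2\la\ell,\theta\ra-\Lambda_\delta[\theta]\}$. As
$\delta\downarrow0$, the positive definite forms $\Lambda_\delta$ increase
to $M_0$. The maximizers stay in a compact set, so the maxima decrease to
$V_0(\ell)$. \hfill$\Box$
\medskip

The upper bounds already hold for samples of polynomial size in $1/\sigma$.
\medskip

\noindent{\bf Theorem 3}. {\em Let the sampling assumption hold, let
$\Theta=\bar\Theta$, and let $\dist(\mu_n,\mu)={\cal O}(n^{-\beta})$ with
$\beta>0$. There is $\gamma=\gamma(d,D,\beta)>0$ with the following
property. If $n\to\infty$ and $\sigma\to0$ so that $\sigma\geq n^{-\gamma}$,
then $\hat\Theta-\bar\Theta=U+R$, where $EU=0$,
$$
   \Cov U\leq C\sigma^2n^{-1}M_{2\sigma}^{-1}\ \mbox{ eventually},\qquad
   \limsup\,n\sigma^{-2}E\la\ell,U\ra^2\leq V_0(\ell),
$$
and $n\sigma^{-2}M_{2\sigma}[R]\to0$ in probability.}
\medskip

{\em Proof}. Take $U$ from Lemma~3. Let $A$ denote exponents depending only
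on $d$ and $D$. For small $\sigma$ we have $W_{2\sigma}\geq\sigma^A$
everywhere. Hence $|f_\theta|\leq\sigma^{-A}\|\theta\|$ and
$M_{2\sigma}\leq\sigma^{-A}I$. The claim about $R$ follows if $\gamma$ is
small.

Use the weight of (\ref{Krho}) with $\rho=2$. Then $M_{2\sigma}-M^\rho$ is
exponentially small in $\sigma^{-2}$, and
$\|g_\theta\|_H\leq\sigma^{-A}\|\theta\|$. The two integrands in $\cK$ are
Lipschitz on the unit ball with constant $\sigma^{-A}\|\theta\|^2$.
Therefore
$$
   J\geq M_{2\sigma}/C-{\cal O}\bigl(\sigma^{-A}(n^{-\beta}+n^{-1/8})\bigr)I
   -o(1)I .
$$
For small $\gamma$ the error terms tend to zero, while $M_{2\sigma}$ is
bounded below. This proves the covariance bound. The fixed weight of
(\ref{Kdelta}) gives $J\geq\Lambda_\delta-o(1)I$ for each $\delta$, which
proves the bound by $V_0(\ell)$. \hfill$\Box$

\section{Singular points of plane curves}
\label{secSP}

Now let $D=2$. The curve has finitely many singular points, and we consider
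those in $\supp\mu$. From here on, $\asymp$ means equality up to bounded
factors for small $s$ or $\sigma$. These factors may depend on the family,
$\bar\Theta$ and $\mu$, but not on $\theta$ or $\ell$.

Place a singular point of multiplicity $m$ at the origin, and rotate so
that the $y$ axis is not in the tangent cone. By Puiseux's theorem
\cite{Wa04}, for small $x\geq0$ and $|y|$,
\begin{equation}
   P(x,y)=\omega(x,y)\prod_{l=1}^m\bigl(y-y_l(x)\bigr),\qquad
   \omega(0,0)\neq0 .
   \label{Puis}
\end{equation}
Here $\omega$ is analytic, and the roots $y_l$ are distinct convergent
series in a fractional power of $x$, with complex coefficients and
exponents at least one. The graphs of the real roots over a short interval
$[0,x_0]$ are the {\em half-branches} on the right of the point. Those on
the left are treated by changing $x$ to $-x$.
\medskip

\noindent{\bf Density assumption}. The measure $\mu$ has a bounded density
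with respect to arc length. On each half-branch at a singular point in
$\supp\mu$ it has the form $\rho_l(x)\,dx$, where $\rho_l$ is a convergent
Puiseux series with $\rho_l(0)>0$.
\medskip

The uniform distribution satisfies this assumption. So does any density
given by a positive analytic function on the plane.

Which branches can be told apart depends on the distance from the singular
point. The {\em contact order} $\kappa_{jl}\geq1$ is defined by
$|y_j-y_l|\asymp x^{\kappa_{jl}}$, with $\kappa_{jj}=\infty$. List the
number 1 and the finite contact orders as $1=u_0<u_1<\cdots<u_h$. They cut
$[s,x_0]$ into {\em zones}
$$
   \Delta_i=[s^{1/u_i},s^{1/u_{i+1}}]\quad(i<h),\qquad
   \Delta_h=[s^{1/u_h},x_0].
$$
Over $\Delta_i$ we have $x^{\kappa_{jl}}\leq s$ if $\kappa_{jl}>u_i$, and
$x^{\kappa_{jl}}\geq s$ otherwise. The relation $\kappa_{jl}>u_i$ is an
equivalence. Its classes among the real roots are the {\em clusters} of the
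zone. In the last zone each cluster is a single half-branch.

For a cluster $\cC$ of $\Delta_i$ pick $j\in\cC$ and put
$$
   m_\cC=\#\{l:\ \kappa_{jl}>u_i\},\qquad
   p_\cC=\sum_{l:\ \kappa_{jl}\leq u_i}\kappa_{jl},
$$
where $l$ runs over all $m$ roots, real or not. The {\em moments} of the
cluster are the Puiseux series
$$
   q_{\cC,r}(x)=\sum_{l\in\cC}\rho_l(x)\,Q_\theta(x,y_l(x))\,
   \bigl(y_l(x)-y_j(x)\bigr)^r,\qquad0\leq r<\#\cC .
$$
They are linear in $\theta$. Finally, let
\begin{equation}
   B_s[\theta]=\|\theta\|^2+\sum s^{-2(r+m_\cC-1)}
   \int_{\Delta_i}q_{\cC,r}(x)^2\,x^{-2p_\cC}\,dx .
   \label{B}
\end{equation}
The sum is over both sides of each singular point, and over all $i$, $\cC$
and $r$.
\medskip

\noindent{\bf Theorem 4 (Singular curves)}. {\em Let $D=2$, and let the
sampling and density assumptions hold. Then
$M_s[\theta]\asymp B_s[\theta]$. There are a basis $\ell_1,\ldots,\ell_k$
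of $\IR^k$, rational numbers $e_j\geq0$ and numbers $\tau_j\in\{0,1\}$ such
that, for $\ell=\sum t_j\ell_j$ and small $\sigma$,
\begin{equation}
   V_\sigma(\ell)\ \asymp\ \bar V_\sigma(\ell)\ \asymp\
   \ell^TB_\sigma^{-1}\ell\ \asymp\
   \sum_{j=1}^kt_j^2\,\frac{\sigma^{2e_j}}{(\log1/\sigma)^{\tau_j}} .
   \label{orders}
\end{equation}
Exactly $k-\dim E_0$ of the pairs $(e_j,\tau_j)$ differ from $(0,0)$.}
\medskip

{\em Proof}. The relation $M_s\asymp B_s$ is established in the Appendix
(Lemmas 4--8). We derive the rest from it, and the derivation is also a
recipe for the exponents.

Write $q_{\cC,r}=\sum_\nu c_\nu(\theta)x^\nu$. By Lemma~4, the corresponding
term of (\ref{B}) is comparable to a finite sum of the squares
$c_\nu(\theta)^2$ with weights
$$
   s^{-2(r+m_\cC-1)}\int_{\Delta_i}x^{2\nu-2p_\cC}\,dx .
$$
Each weight has order $s^{-2e}(\log1/s)^\tau$, with $e$ rational and
$\tau\in\{0,1\}$. Collect these linear functionals $c_\nu$ from all the
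terms, and add the coordinates of $\theta$ with weight one. Arrange the
list by decreasing order of weight. Delete every functional that is a
linear combination of earlier ones; its term is dominated by theirs. What
remains is a basis $\ell_1,\ldots,\ell_k$, and
$$
   B_s[\theta]\asymp\sum_js^{-2e_j}(\log1/s)^{\tau_j}\la\ell_j,\theta\ra^2,
   \qquad e_j\geq0 .
$$
In particular $M_{\sigma/2}\asymp M_{2\sigma}\asymp B_\sigma$, and
(\ref{orders}) follows from (\ref{main}). By Theorem~2,
$V_\sigma(\ell)\to0$ exactly when $\ell\perp E_0$, which gives the last
claim. \hfill$\Box$

\section{Nodes, cusps and other examples}
\label{secNC}

The exponents have a closed form when all pairs of distinct roots have the
same contact order $\kappa$. This covers all double points, all ordinary
multiple points, and the points $y^m=x^q$ with $q\geq m$. Put
$z=y-m^{-1}\sum_ly_l(x)$. Then $(x,z)$ are analytic coordinates near the
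point. Let $Q_{ij}(\theta)$ be the Taylor coefficient of $x^iz^j$ in
$Q_\theta$, and define
\begin{equation}
   e_{ij}=m-1-j-\frac{2i+1}{2\kappa}.
   \label{eij}
\end{equation}

\noindent{\bf Theorem 5}. {\em In the setting of Theorem~4, suppose that
each singular point in $\supp\mu$ has a single contact order, and that each
of its complex branches contains a real half-branch. Then
\begin{equation}
   M_s[\theta]\asymp\|\theta\|^2+\sum_{e_{ij}>0}s^{-2e_{ij}}Q_{ij}(\theta)^2
   +\log(1/s)\sum_{e_{ij}=0}Q_{ij}(\theta)^2,
   \label{Mmono}
\end{equation}
the sums extending over all these points. If the functionals $Q_{ij}$ that
occur are linearly independent, the optimal standard error of $Q_{ij}$ has
order $\sigma^{1+e_{ij}}/\sqrt n$ for $e_{ij}>0$, and
$\sigma/\sqrt{n\log(1/\sigma)}$ for $e_{ij}=0$.}
\medskip

{\em Proof}. In the last zone $m_\cC=1$ and $p_\cC=\kappa(m-1)$. Since
$\rho_l\asymp1$, each half-branch contributes to (\ref{B}) a term of order
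\begin{equation}
   \int_{s^{1/\kappa}}^{x_0}Q_\theta(x,y_l(x))^2\,x^{-2\kappa(m-1)}\,dx .
   \label{last}
\end{equation}
If $\kappa>1$, there is one more zone, with $m_\cC=m$ and $p_\cC=0$. There
$|y_l-y_j|\leq Cs$, so its terms are at most
$Cs^{-2(m-1)}\sum_l\int_0^{s^{1/\kappa}}Q_\theta(x,y_l(x))^2dx$, the sum
being over the real roots. By Lemma~4 this is dominated by the terms
(\ref{last}). By the same lemma, (\ref{last}) is comparable to a weighted
sum of squares of the coefficients of $Q_\theta(x,y_l(x))$. Put
$e=m-1-(\nu+\frac12)/\kappa$. The coefficient of $x^\nu$ has weight of
order $s^{-2e}$, $\log(1/s)$ or 1, according as $e>0$, $e=0$ or $e<0$.

Give the monomial $x^iz^j$ the degree $i+\kappa j$, and let $R_\nu$ be the
part of $Q_\theta$ of degree $\nu$. In the new coordinates the roots are
$z_l=c_lx^\kappa+\cdots$ with distinct $c_l$. The coefficient of $x^\nu$ on
the $l$th root is $R_\nu(1,c_l)$ plus a combination of Taylor coefficients
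of lower degree, and these carry larger weights. This proves the upper
bound in (\ref{Mmono}).

The lower bound follows by induction on $\nu$, once we check that for
$e\geq0$ the polynomial $R_\nu$ is determined by its coefficients of
$x^\nu$ on the real half-branches. Suppose these vanish. The order of
$R_\nu$ is the same on all roots of one complex branch, so
$R_\nu(1,c_l)=0$ for all $m$ values of $l$. The degree of $R_\nu$ in $z$
is less than $m$, hence $R_\nu=0$.

The standard errors now follow from (\ref{main}). \hfill$\Box$

\begin{center}
\begin{tabular}{||l|l|c|c|l||}
\hline\hline
point & equation & $m$ & $\kappa$ & exponents $e_{ij}\geq0$\\
\hline\hline
node & $y^2=x^2$ & 2 & 1 & 1/2\\ \hline
cusp & $y^2=x^3$ & 2 & 3/2 & 2/3,\ 0\\ \hline
tacnode & $y^2=x^4$ & 2 & 2 & 3/4,\ 1/4\\ \hline
$A_4$ & $y^2=x^5$ & 2 & 5/2 & 4/5,\ 2/5,\ 0\\ \hline
triple point & $y^3=x^2y$ & 3 & 1 & 3/2,\ 1/2,\ 1/2\\ \hline
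$E_6$ & $y^3=x^4$ & 3 & 4/3 & 13/8,\ 7/8,\ 5/8,\ 1/8\\ \hline
$E_8$ & $y^3=x^5$ & 3 & 5/3 & 17/10,\ 11/10,\ 7/10,\ 1/2,\ 1/10\\
\hline\hline
\end{tabular}
\end{center}

\begin{center}
Table 1. The gain $\sigma^{e}$ over the usual standard error
$\sigma/\sqrt n$.\\ A zero stands for the gain $(\log1/\sigma)^{-1/2}$.
\end{center}

These exponents come from a classical invariant. We have
$e_{ij}=m(1-\alpha)+1/(2\kappa)$, where $\alpha=(i+1)/(m\kappa)+(j+1)/m$.
Such $\alpha$ are the lowest numbers in the spectrum of the singularity
\cite{St77}, normalized to lie in $(0,2)$.

If the only singular points are nodes with real branches, then $E_0$
consists of the $\theta$ for which $Q_\theta$ vanishes at the sampled
nodes. This is the linearized condition for those nodes to persist. By
Theorems 2 and~3, the CAF attains on the scale $\sigma/\sqrt n$ the KCR
bound of an experimenter who knows that the nodes are there.

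With several contact orders, the clusters in (\ref{B}) cannot be ignored.
Take the four parabolas $y=\pm x\pm x^2$. They are resolved for
$|x|\geq\sqrt s$, and that zone gives $Q_\theta(0,0)^2$ the weight
$\int_{\sqrt s}^{x_0}x^{-8}dx\asymp s^{-7/2}$. For $s\leq|x|\leq\sqrt s$
they merge in pairs, and the weight is
$s^{-2}\int_s^{\sqrt s}x^{-4}dx\asymp s^{-5}$. Most of the information on
this parameter comes from points that cannot be assigned to a branch.

Lastly, we follow the passage from a smooth curve to a singular one. In the
family $xy=\theta$, let $\mu$ be uniform on the part of the true curve
inside the disk of radius $1/2$, and let $|\bar\theta|,\sigma\leq1/100$.
Here $W_s=x^2+y^2+s^2$. Put $r=|\bar\theta|^{1/2}+s$, where $s\leq2\sigma$.
The upper bound in (\ref{Mvar}) gives $M_s\leq C/r$. If $g$ is the
indicator of the disk of radius $4r$, then $\int g*\ph_s\,d\mu\geq cr$ and
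$\int g^2b_s\,d\x\leq Cr^3$, so $M_s\geq c/r$. By Theorem~2 the optimal
standard error of $\theta$ is, up to absolute constants,
$$
   \frac\sigma{\sqrt n}\,\bigl(|\bar\theta|^{1/2}+\sigma\bigr)^{1/2}.
$$
The KCR bound gives this expression without the term $\sigma$ in
parentheses. For large samples it has the right order as long as the gap
between the two arcs is at least of the order of the noise, and it is too
optimistic for smaller gaps.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

{\em Proof of Lemma 2}. Translate and rescale so that $\xi=0$ and
$\sigma=1$. For $\z\in\IC^D$ let $\tilde P(\z)$ be the maximum of $|P|$ on
the complex unit ball about $\z$. All norms on polynomials of degree at
most $d$ are equivalent, and $P(0)=0$. So $\tilde P(0)^2$ is comparable to
$W_1(0)$, and the ratio $\tilde P(\z)/\tilde P(0)$ and its inverse are at
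most $C(1+\|\z\|)^d$. The right inequality is now clear from the integral
in (\ref{Fock}).

For the left one we use the division argument of Ehrenpreis and Malgrange
\cite{Ho83}. Choose a complex line through $\z$ on which the maximum
$\tilde P(\z)$ is attained. On it $P$ is a polynomial with at most $d$
roots. Some circle about $\z$, with radius between $1/2$ and 1, stays at
distance at least $1/(4d+4)$ from all of them. Comparing the linear factors
one at a time, we get $|P|\geq c\tilde P(\z)$ on that circle. The maximum
principle and Lemma~1 give
$$
   |w(\z)|\leq\frac{C\,\|Pw\|_{1,0}}{\tilde P(\z)}\,e^{(\|\z\|+1)^2/2}
   \leq\frac{C\,\|Pw\|_{1,0}}{W_1(0)^{1/2}}\,
   (1+\|\z\|)^d\,e^{(\|\z\|+1)^2/2}.
$$
Square this and integrate against $e^{-4\|\z\|^2}$. \hfill$\Box$
\medskip

{\em Proof of Lemma 3}. Let $\Theta$ be the parameter of the configuration
in $\cU_n(\eps_0)$. We have
$$
   |L_\Theta g(\x)|\leq
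   C\bigl(|P(\x;\Theta)|+\sigma^2(1+\|\x\|)^d\bigr)\|g\|_H .
$$
So the vectors $\psi_i(\Theta)/\sigma$ have bounded fourth moments. They
are independent, and centered by (\ref{Stein}). Let $S$ be the average of
their covariance operators. Then $\|S\|\leq C$, the covariance of
$\Psi(\Theta)$ is $\sigma^2S/n$, and
$\Psi(\Theta)={\cal O}_P(\sigma n^{-1/2})$.

Write $\Psi(\Theta+\theta)=\Psi(\Theta)+\hat G\theta$. The operator
$\hat G:\IR^k\to H$ is an average of independent operators with bounded
fourth moments. Hence $\hat G-G={\cal O}_P(n^{-1/2})$, where $G=E\hat G$ is
given by $\la G\theta,g\ra_H=\int Q_\theta\,(g*\ph_\sigma)\,d\mu_n$. The
norm $\|G\theta\|_H$ is a lower semicontinuous function of the unit vector
$\theta$, of $\sigma\in[0,1]$ and of the measure. By (iii) it is positive
when the measure is $\mu$. By compactness, $G^*G\geq cI$ if $\eps_0$ is
small. It follows that $\tilde\Theta-\Theta={\cal O}_P(\sigma n^{-1/2})$,
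and then that $\hat S-S={\cal O}_P(n^{-1/2})$ in the Hilbert-Schmidt norm.

Put $\Omega=(S+\lambda)^{-1}$ and $\hat\Omega=(\hat S+\lambda)^{-1}$. Both
have norm at most $1/\lambda$, and their difference is
${\cal O}_P(\lambda^{-2}n^{-1/2})$. The matrix $J$ of the lemma equals
$G^*\Omega G$, because
$\cK(g,\theta;\Theta,\mu_n)=2\la G\theta,g\ra_H-\la Sg,g\ra_H$. In
particular $J\geq cI$. Therefore
$$
   \hat\Theta-\Theta
   =-(\hat G^*\hat\Omega\hat G)^{-1}\hat G^*\hat\Omega\,\Psi(\Theta)
   =-J^{-1}G^*\Omega\,\Psi(\Theta)+{\cal O}_P(\lambda^{-3}\sigma n^{-1}).
$$
Call the first term on the right $U$. Its covariance is at most
$\sigma^2n^{-1}J^{-1}$, since $\Omega S\Omega\leq\Omega$. \hfill$\Box$
\medskip

The remaining lemmas prove that $M_s\asymp B_s$, in the notation of
Section~\ref{secSP}. The number $x_0$ is small and fixed, and $s\to0$.
\medskip

\noindent{\bf Lemma 4}. {\em Let $q(x)=\sum_{\nu\geq0}c_\nu(\theta)x^\nu$ be
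a real convergent Puiseux series, linear in $\theta\in\IR^k$. There is
$\nu_0$ such that
$q^\sharp(x)=(\sum_{\nu\leq\nu_0}c_\nu^2x^{2\nu})^{1/2}$ satisfies, for
small $x>0$ and all $\theta$,
$$
   |x^jq^{(j)}(x)|\leq C_j\,q^\sharp(x)\quad(j\geq0),\qquad
   \int_{x/2}^xq^2\geq c\,x\,q^\sharp(x)^2 .
$$
For every zone $\Delta$ and real $p$ we have
$\int_\Delta q^2x^{-2p}dx\asymp\int_\Delta(q^\sharp)^2x^{-2p}dx$. This order
does not change if the ends of $\Delta$ are moved inward by constant
factors.}

{\em Proof}. Choose $\nu_0$ so that the functionals $c_\nu$ with
$\nu\leq\nu_0$ span all the others. The tail $\sum_{\nu>\nu_0}$ is then a
linear function of these finitely many coefficients. So the tail is
$o(q^\sharp(x))$ uniformly in $\theta$, and so is its $j$th derivative
times $x^j$. For the initial part of the series the first inequality is
obvious. The second follows by rescaling, as distinct powers of $x$ are
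linearly independent on $[1/2,1]$. To get the statements on zones, sum over
dyadic intervals. The ratio of the ends of a zone tends to infinity, so
moving them by constant factors changes the integral of each power of $x$
by a bounded factor. \hfill$\Box$
\medskip

In particular, $B_{Ts}\asymp B_s$ for each fixed $T$.
\medskip

\noindent{\bf Lemma 5}. {\em On a half-branch,
$W_s(x,y_j(x))\asymp\prod_{l\neq j}(s+x^{\kappa_{jl}})^2$. Thus
$W_s\asymp s^{2(m_\cC-1)}x^{2p_\cC}$ on a cluster $\cC$ over its zone, and
$W_s\asymp s^{2(m-1)}$ for $0\leq x\leq2s$.}

{\em Proof}. By equivalence of norms, $s^2W_s$ is comparable to the maximum
of $P^2$ on the square $[x,x+s]\times[y_j(x),y_j(x)+s]$. The roots are
Lipschitz, so on this square the $l$th factor in (\ref{Puis}) is at most
$C(s+x^{\kappa_{jl}})$ in modulus. On the left side of the square there is
an ordinate at distance at least $s/(2m+2)$ from all the numbers $y_l(x)$.
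There the $l$th factor is at least $c(s+x^{\kappa_{jl}})$ in modulus. The
factor $l=j$ accounts for $s^2$. \hfill$\Box$
\medskip

Fix $A$ so that the roots of each cluster are within $As$ of one another
over its zone, and all roots are within $As$ of one another over $[0,s]$.
For a smooth function $v$ on the plane put
$$
   [v]_s(\xi)=\max_{|\alpha|\leq d}\ \sup_{\|\x-\xi\|\leq As}
   s^{|\alpha|}|\partial^\alpha v(\x)|,\qquad
   |v|_{s,N}^2=\frac1s\sum_{|\alpha|\leq N}s^{2|\alpha|}
   \int(\partial^\alpha v)^2\,W_s\,d\x .
$$
By Crofton's formula and the density assumption, a disk of radius $t$ has
$\mu$-measure at most $Ct$. Together with (\ref{temp}) and Sobolev's
inequality on disks of radius $As$, this gives
\begin{equation}
   \int[v]_s^2\,W_s\,d\mu\leq C\,|v|^2_{s,d+2},\qquad b_s\leq C\,W_s/s .
   \label{Sob}
\end{equation}

\noindent{\bf Lemma 6}. {\em For every smooth $v$,}
$$
   \Bigl(\int v\,Q_\theta\,d\mu\Bigr)^2\leq
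   C\,B_s[\theta]\int[v]_s^2\,W_s\,d\mu .
$$

{\em Proof}. On the part of $\supp\mu$ outside the half-branches we have
$W_s\geq c$, and the term $\|\theta\|^2$ of $B_s$ suffices.

Take a cluster $\cC$ and a point $x$ of its zone. Let
$\sum_{r<\#\cC}\pi_r\,(y-y_j(x))^r$ be the polynomial interpolating
$v(x,\cdot)$ at the nodes $y_l(x)$, $l\in\cC$. A divided difference of order
$r$ is at most $s^{-r}[v]_s$, where $[v]_s$ is evaluated at $(x,y_j(x))$.
The nodes are within $As$ of $y_j(x)$, so Newton's formula gives
$|\pi_r|\leq Cs^{-r}[v]_s$. Consequently
$$
   \Bigl|\sum_{l\in\cC}\rho_l\,(vQ_\theta)(x,y_l)\Bigr|
   =\Bigl|\sum_r\pi_r\,q_{\cC,r}\Bigr|
   \leq C\,[v]_s\sum_rs^{-r}q^\sharp_{\cC,r}(x).
$$
Integrate over the zone and apply the Cauchy-Schwarz inequality with the
weight $W_s$. By Lemmas 4 and~5, the integral of
$s^{-2r}(q^\sharp_{\cC,r})^2/W_s$ is comparable to a term of (\ref{B}).

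Over $[0,s]$ argue in the same way with the clusters of $\Delta_0$. Since
$q^\sharp$ is nondecreasing and $W_s$ has constant order on $[0,2s]$, the
last integral over $[0,s]$ is dominated by the one over
$[s,2s]\subset\Delta_0$. \hfill$\Box$
\medskip

\noindent{\bf Lemma 7}. {\em Let $\beta$ be the value of one term of the sum
in (\ref{B}). There is a smooth compactly supported $v$ with
$\int vQ_\theta\,d\mu\geq c\beta$ and $|v|^2_{s,d+3}\leq C\beta$.}

{\em Proof}. Let the term belong to the zone $\Delta_i=[x_-,x_+]$, the
cluster $\cC\ni j$ and the moment $q=q_{\cC,r}$. Choose a smooth $\eta$
supported in $[-2A,2A]$ with $\eta(u)=u^r$ on $[-A,A]$. For a large constant
$K$, every real root outside $\cC$ is farther than $2As$ from $y_j(x)$ when
$x\geq Kx_-$. Choose a smooth $\zeta\geq0$ supported in $[Kx_-,x_+]$, equal
to one on $[2Kx_-,x_+/2]$, with $|\zeta^{(N)}(x)|\leq C_Nx^{-N}$ for all
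$N$. Put
$$
   v(x,y)=s^{-r-2(m_\cC-1)}\,\zeta(x)\,q(x)\,x^{-2p_\cC}\,
   \eta\Bigl(\frac{y-y_j(x)}s\Bigr).
$$
The support of $v$ meets $\Gamma$ only in the half-branches of $\cC$, so
$$
   \int vQ_\theta\,d\mu=s^{-2(r+m_\cC-1)}\int\zeta\,q^2x^{-2p_\cC}dx
   \geq c\beta
$$
by Lemma~4. On that support $x\geq s$ and $|y_j^{(N)}|\leq C_Nx^{1-N}$.
Hence
$$
   s^{|\alpha|}|\partial^\alpha v|\leq
   C_\alpha\,s^{-r-2(m_\cC-1)}\,q^\sharp(x)\,x^{-2p_\cC}.
$$
The support has vertical width at most $4As$, and on it
$W_s\asymp s^{2(m_\cC-1)}x^{2p_\cC}$ by Lemma~5 and (\ref{temp}). The bound
on $|v|_{s,d+3}$ now follows from Lemma~4. \hfill$\Box$
\medskip

\noindent{\bf Lemma 8}. {\em We have $M_s[\theta]\asymp B_s[\theta]$.}

{\em Proof}. Let $g=\la a_s,\theta\ra/b_s$ and $v=g*\ph_s$. Differentiate
under the integral sign and use the Cauchy-Schwarz inequality with the
weight $\ph_s(\cdot-\xi)$. This gives $[v]_s^2\leq C\,g^2*\ph_s$. Lemma~6
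then reads $M_s[\theta]^2\leq CB_s[\theta]\,M_s[\theta]$, which is the upper
bound.

For the lower bound we compare $B_s$ with $M_t$, where $t=s/T$ and $T$ is a
large constant. If $\|\theta\|^2$ is the largest term of $B_s[\theta]$, it
is enough to recall that $M_t\geq cI$. Otherwise apply Lemma~7 to the
largest term. We obtain $v$ with
$$
   \int vQ_\theta\,d\mu\geq c\,B_s[\theta],\qquad
   |v|^2_{s,d+3}\leq C\,B_s[\theta].
$$
By (\ref{temp}), translation by $\z$ increases $|\cdot|_{s,N}$ by a factor
of at most $C(1+\|\z\|/s)^d$. From the identity
$v*\ph_t-v=t\int_0^1E\la Z,\nabla v(\cdot+utZ)\ra\,du$ we get
$$
   |v*\ph_t-v|_{s,d+2}\leq CT^{-1}|v|_{s,d+3}.
$$
Now Lemma~6 and (\ref{Sob}) give
$$
   \int(v*\ph_t)\,Q_\theta\,d\mu\geq(c-C/T)\,B_s[\theta],\qquad
   \int v^2b_t\,d\x\leq CT\,B_s[\theta],
$$
with $c$ and $C$ independent of $T$. Fix $T>2C/c$. By (\ref{Mvar}),
$M_t[\theta]$ is at least a constant multiple of
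$B_{Tt}[\theta]\asymp B_t[\theta]$. This completes the proof of Theorem~4.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AC09} A. Al-Sharadqah and N. Chernov, Error analysis for circle
fitting algorithms, {\em Electron. J. Stat.} {\bf 3}, 2009, 886--911.

\bibitem{AK97} S. Amari and M. Kawanabe, Information geometry of estimating
functions in semi-parametric statistical models, {\em Bernoulli} {\bf 3},
1997, 29--54.

\bibitem{Ba61} V. Bargmann, On a Hilbert space of analytic functions and an
associated integral transform, Part I, {\em Comm. Pure Appl. Math.}
{\bf 14}, 1961, 187--214.

\bibitem{BR87} P. J. Bickel and Y. Ritov, Efficient estimation in the errors
in variables model, {\em Ann. Statist.} {\bf 15}, 1987, 513--540.

\bibitem{CF00} M. Carrasco and J.-P. Florens, Generalization of GMM to a
continuum of moment conditions, {\em Econometric Theory} {\bf 16}, 2000,
797--834.

\bibitem{CL04} N. Chernov and C. Lesort, Statistical efficiency of curve
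fitting algorithms, {\em Comput. Statist. Data Anal.} {\bf 47}, 2004,
713--728; arXiv:cs/0303015.

\bibitem{GMSS25} A. Gonz\'alez-Sanz, G. Mordant, \'A. Samperio and B. Sen,
Estimation of algebraic sets: extending PCA beyond linearity,
arXiv:2508.01976, 2025.

\bibitem{Ho83} L. H\"ormander, {\em The Analysis of Linear Partial
Differential Operators I, II}, Springer, Berlin, 1983.

\bibitem{Ka98} K. Kanatani, Cramer-Rao lower bounds for curve fitting,
{\em Graph. Models Image Proc.} {\bf 60}, 1998, 93--99.

\bibitem{Ka05} K. Kanatani, Optimality of maximum likelihood estimation for
geometric fitting and the KCR lower bound, {\em Mem. Fac. Eng. Okayama
Univ.} {\bf 39}, 2005, 63--70.

\bibitem{KMV04} A. Kukush, I. Markovsky and S. Van Huffel, Consistent
estimation in an implicit quadratic measurement error model, {\em Comput.
Statist. Data Anal.} {\bf 47}, 2004, 123--147.

\bibitem{St77} J. Steenbrink, Intersection form for quasi-homogeneous
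singularities, {\em Compositio Math.} {\bf 34}, 1977, 211--223.

\bibitem{St89} L. A. Stefanski, Unbiased estimation of a nonlinear function
of a normal mean with application to measurement error models, {\em Comm.
Statist. Theory Methods} {\bf 18}, 1989, 4335--4358.

\bibitem{Ta94} G. Taubin, Distance approximations for rasterizing implicit
curves, {\em ACM Trans. Graphics} {\bf 13}, 1994, 3--42.

\bibitem{UM16} K. Usevich and I. Markovsky, Adjusted least squares fitting
of algebraic hypersurfaces, {\em Linear Algebra Appl.} {\bf 502}, 2016,
243--274.

\bibitem{vdV98} A. W. van der Vaart, {\em Asymptotic Statistics}, Cambridge
University Press, 1998.

\bibitem{Wa04} C. T. C. Wall, {\em Singular Points of Plane Curves},
Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
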